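\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal Sample Complexity and Cost of Adversarial Attacks on UCB-based Best-arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an attacker who perturbs the rewards of a $K$-armed stochastic bandit so that a UCB learner returns a target arm. The learner stops once one arm has $\alpha$ times as many pulls as all the others together. An attacker who does not know $\alpha$ needs an anytime attack. The optimal cost of such an attack over $t$ rounds was known to be $\sqrt{\log t}$ up to $\log\log t$ factors. We close this gap and find the leading constant on every instance. In the limit superior, the optimal cost is $3\sigma\kappa_q\sqrt{\log t\,\log\log t}$, where $\sigma^2$ is the sub-Gaussian parameter, $q$ is the number of other arms at least as good as the target, and $\kappa_q=\min_{\lambda>0}\lambda^{-1/2}\sum_{j=1}^q e^{j\lambda/(2q)}$. We also determine the exact trade-off between this cost and the sample complexity. If $\alpha$ is known, the attacker can force the earliest stop that the rule allows, at round $K-1+\lceil\alpha(K-1)\rceil$, with asymptotically optimal cost when the gaps are bounded.
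\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and receives a random reward whose mean $\mu_i$ depends on the arm. The learner may try to minimize regret, or to identify the arm with the largest mean. Upper confidence bound (UCB) rules serve both purposes [4][5]. For identification, UCB is stopped when one arm has $\alpha$ times as many pulls as the rest [5][6].

Jun et al.\ [1] showed that an attacker who perturbs the rewards can make UCB pull a target arm, say arm $K$, in almost every round. The cost of the attack is the total size of the perturbations. Pendyala [2] applied this attack to best-arm identification. With an attack margin $\Delta_0>3\sigma\sqrt{(1+\alpha)(K-1)}$, the result of [2] is that the target is returned, with high probability, by any round $t$ satisfying
\begin{equation}\label{eq:source}
t\ge(1+\alpha)(K-1)\Big(2+\frac{9\sigma^2}{\Delta_0^2}\log t\Big).
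\end{equation}
This margin depends on $\alpha$, and for this margin the cost bound of [1] exceeds $6\sigma(K-1)^{3/2}\sqrt{1+\alpha}$.

The strongest result we know for an unknown stopping time is due to Zuo [3]. His attack costs $\widehat O(K\sigma\sqrt{\log t})$ for all $t$ simultaneously, where $\widehat O$ hides $\log\log t$ factors, and he proves a lower bound of $\Omega(\sigma\sqrt{\log t})$. He suggests that the remaining $O(\log\log t)$ factor is the price of not knowing the horizon.

We solve the problem to leading order, both with and without knowledge of $\alpha$.
\begin{itemize}
\item The optimal anytime cost is $3\sigma\kappa_q\sqrt{\log t\log\log t}$ in the limit superior, almost surely (Theorem~\ref{thm:main}(a)). So the price of an unknown horizon has order $\sqrt{\log\log t}$. The attack does not know the means. The lower bound holds even if the attacker knows the means and all future rewards.
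\item For every $\rho>0$, we find the optimal cost of an anytime attack with sample complexity at most $(\rho+o(1))\alpha\log\log\alpha$ (Theorem~\ref{thm:main}(b)).
\item If $\alpha$ is known, the optimal sample complexity is exactly $K-1+\lceil\alpha(K-1)\rceil$. Up to rounding, this is less than half of \eqref{eq:source}. For bounded gaps and $\alpha K\to\infty$, the optimal cost of achieving it is $(3+o(1))\sigma(K-1)\sqrt{\log(\alpha K)}$ (Theorem~\ref{thm:known}).
\end{itemize}

Section 2 gives the notation and the anytime attacks. Section 3 describes the stopping rule. Section 4 proves the sample complexity results and the lower bounds. Sections 5 and 6 contain related work and conclusions.

\section{Attack on UCB learner}

We use the model of [1][2][3]. There are $K\ge2$ arms, and arm $K$ is the target. The $n$th pull of arm $i$ generates the reward $X_{i,n}$. These rewards are independent and $\sigma^2$-sub-Gaussian with mean $\mu_i$, and $\sigma>0$ is known. In round $t$ the attacker sees the chosen arm $I_t$ and its reward $r_t^0$, and chooses $a_t\in\mathbb R$. The learner sees only $r_t=r_t^0-a_t$.

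\medskip\noindent\textbf{Notation:} Put $m=K-1$ and $\gamma=3\sigma$. Let $N_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$, and let $\hat\mu_i(t)$ be the average post-attack reward of these pulls. Define
\begin{align*}
\bar X_{i,n}&:=n^{-1}(X_{i,1}+\dots+X_{i,n}), &&\text{the pre-attack average},\\
Q(t)&:=t-N_K(t), &&\text{the number of non-target pulls},\\
C_i(t)&:=\textstyle\sum_{s\le t,\,I_s=i}|a_s|,\quad C(t):=\sum_iC_i(t), &&\text{the attack costs},\\
S&:=\{i<K:\mu_i\ge\mu_K\}, &&\text{the arms at least as good as the target},
\end{align*}
and set $\Delta_i:=\max\{\mu_i-\mu_K,0\}$ and $\Lambda(t):=\sqrt{\log t\,\log\log t}$. For an integer $q\ge1$ and $\lambda>0$, let
\begin{equation}\label{eq:H}
H_q(\lambda):=\frac1{\sqrt\lambda}\sum_{j=1}^qe^{j\lambda/(2q)}
=\frac{e^{\lambda/2}-1}{\sqrt\lambda\,(1-e^{-\lambda/(2q)})}.
\end{equation}
The function $\log H_q$ is strictly convex and tends to infinity at $0$ and at $\infty$. Hence $H_q$ has a unique minimizer $\lambda_q$ and increases on $[\lambda_q,\infty)$. Put $\kappa_q:=H_q(\lambda_q)$ and $\kappa_0:=0$. For example, $\kappa_1=\sqrt e$, $\kappa_2\approx2.89$, and $\kappa_q\approx1.21q$ for large $q$.

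\medskip\noindent\textbf{Arm selection rule:} The learner plays $I_t=t$ for $t\le K$. For $t>K$ it plays any maximizer of
\[
U_i(t):=\hat\mu_i(t-1)+\gamma\sqrt{\frac{\log t}{N_i(t-1)}}.
\]

\noindent\textbf{Staggered attack:} An arm can be perturbed only when it is pulled, so the attacker pays in advance for the period in which that arm stays idle. A long period needs a large payment. Short periods increase $N_i$, which makes the average harder to move later. We use periods of length $\lambda$ on the $\log\log t$ scale, and shift them so that different arms are paid for at different times.

Fix $\lambda>0$ and $\delta\in(0,1)$. For $i<K$ and $t\ge K$, define
\begin{gather*}
v:=\sigma\sqrt{2\log(2K/\delta)},\qquad u(t):=\log\frac{\log t}{\log K},\qquad
G_i:=\{\lambda(k+i/m):k=0,1,2,\dots\},\\
d_i(t):=\min\{d\in G_i:d\ge u(t)\},\qquad D_i(t):=K^{\exp d_i(t)}.
\end{gather*}
The deadline $D_i(t)$ is nondecreasing in $t$ and satisfies $u(D_i(t))=d_i(t)$. If $t>K$ and $I_t=i<K$, the attacker uses the least $a_t\ge0$ for which
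\begin{equation}\label{eq:attack}
\hat\mu_i(t)\le\hat\mu_K(t)-2v-\gamma\sqrt{\frac{\log D_i(t)}{N_i(t)}}.
\end{equation}
In all other rounds $a_t=0$.

\medskip\noindent\textbf{Selective attack:} This variant avoids paying for arms that are worse than the target. In round $t>K$ it computes
\[
\hat S_t:=\big\{i<K:\ \bar X_{i,N_i(t)}+\sigma N_i(t)^{-1/4}\ge\bar X_{K,N_K(t)}-\sigma N_K(t)^{-1/4}\big\}.
\]
If $I_t\notin\hat S_t$, then $a_t=0$. If $I_t=i$ is the $j$th smallest element of $\hat S_t$ and $q=|\hat S_t|$, the attacker enforces \eqref{eq:attack} with $G_i$ replaced by $\{\lambda_q(k+j/q):k=0,1,\dots\}$.

Neither attack uses the means or a horizon. Let $E$ be the event that $|\bar X_{i,n}-\mu_i|<v$ for all $i$ and $n$. In almost sure statements the instance is fixed, and the $O(\cdot)$ and $o(\cdot)$ terms may depend on the sample path.

\begin{theorem}\label{thm:attack}
(a) We have $\Pr(E)\ge1-\delta$. On $E$, the staggered attack satisfies, for all $t\ge K$,
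\begin{align*}
Q(t)&\le m\Big(2+\frac{u(t)}\lambda\Big),\\
C(t)&\le\gamma H_m(\lambda)\sqrt{(u(t)+3\lambda)\log t}+\Big(3+\frac{u(t)}\lambda\Big)\sum_{i<K}(\Delta_i+4v).
\end{align*}
(b) Almost surely, the staggered attack satisfies
\[
Q(t)\le(m/\lambda)\log\log t+O(1),\qquad C(t)\le(\gamma H_m(\lambda)+o(1))\Lambda(t).
\]
(c) Almost surely, the selective attack satisfies $Q(t)=O(\log t)$ and $C(t)\le(\gamma\kappa_{|S|}+o(1))\Lambda(t)$.
\end{theorem}

We need two standard concentration bounds.

\begin{lemma}\label{lem:conc}
(i) For $x>0$, $\Pr(\exists n:|\bar X_{i,n}-\mu_i|\ge x)\le2e^{-x^2/(2\sigma^2)}$.

(ii) Let $g(n):=\sqrt{8\log\log_2(2n)}$ and $Z_i:=\sup_n\big[\sqrt n\,|\bar X_{i,n}-\mu_i|/\sigma-g(n)\big]_+$. Then $\mathbb EZ_i\le6$.
\end{lemma}

\begin{proof}
Let $Y_n=n(\bar X_{i,n}-\mu_i)$. For every real $\theta$, the process $\exp(\theta Y_n-n\theta^2\sigma^2/2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $e^w$ with probability at most $e^{-w}$. Taking $\theta=\pm x/\sigma^2$ gives (i). Taking $\theta=\pm y/(N\sigma^2)$ gives $\Pr(\max_{n\le N}|Y_n|\ge y)\le2e^{-y^2/(2N\sigma^2)}$.

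If $Z_i>z>0$, then $Y_n^2>\sigma^22^k(z^2+8\log(k+1))$ for some $k\ge0$ and some $n\in[2^k,2^{k+1})$. Thus $\Pr(Z_i>z)\le2e^{-z^2/4}\sum_{k\ge0}(k+1)^{-2}$. Integrating gives $\mathbb EZ_i\le\pi^{5/2}/3<6$.
\end{proof}

Call a sample path \emph{regular} if all $Z_i$ are finite. Almost every path is regular, and regularity does not depend on the attack.

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
(a) Lemma~\ref{lem:conc}(i) gives $\Pr(E)\ge1-\delta$. Let $K<t<t'$ be consecutive pulls of an arm $i<K$. The target is never perturbed, so on $E$,
\begin{equation}\label{eq:stable}
\hat\mu_K(t)-2v<\hat\mu_K(t'-1).
\end{equation}
If $t'\le D_i(t)$, then \eqref{eq:attack} and \eqref{eq:stable} give $U_i(t')<U_K(t')$, which is impossible. Hence $[u(t),u(t'))$ contains the point $d_i(t)$ of $G_i$. It follows that, for all $t\ge K$,
\begin{equation}\label{eq:count}
N_i(t)\le2+|G_i\cap(0,u(t))|\le3+u(t)/\lambda.
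\end{equation}
The sets $G_i$ partition the positive multiples of $\lambda/m$. Summing the first inequality over $i$ proves the bound on $Q(t)$.

Suppose $C_i(t)>0$, and let $s\le t$ be the last round in which arm $i$ was perturbed. Then \eqref{eq:attack} is an equality in round $s$. All perturbations are nonnegative, so
\begin{align}
C_i(t)&=N_i(s)\big(\bar X_{i,N_i(s)}-\hat\mu_K(s)+2v\big)+\gamma\sqrt{N_i(s)\log D_i(s)}\label{eq:costid}\\
&\le N_i(t)(\Delta_i+4v)+\gamma\sqrt{N_i(t)\log D_i(t)}.\notag
\end{align}
The numbers $d_1(t),\dots,d_m(t)$ are, in some order, the $m$ smallest positive multiples of $\lambda/m$ that are at least $u(t)$. The $j$th smallest is at most $u(t)+j\lambda/m$. Therefore
\begin{equation}\label{eq:stagger}
\sum_{i<K}\sqrt{\log D_i(t)}\le\sqrt{\log t}\,\sum_{j=1}^me^{j\lambda/(2m)}=H_m(\lambda)\sqrt{\lambda\log t}.
\end{equation}
Combining \eqref{eq:count}--\eqref{eq:stagger} proves the cost bound.

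(b) Fix a regular path. Under either attack $a_t\ge0$, so $\hat\mu_j(t)$ is bounded above. An arm pulled infinitely often therefore has $\limsup U_j(t)/\sqrt{\log t}\le0$. For an arm pulled finitely often, this ratio would have a positive limit, and the arms of the first kind would eventually never be chosen. So every arm is pulled infinitely often.

In particular $\hat\mu_K(t)\to\mu_K$, and \eqref{eq:stable} holds for all large $t$. The counting argument gives $N_i(t)\le u(t)/\lambda+O(1)$. The bracket in \eqref{eq:costid} is bounded along the path. Since $u(t)=\log\log t+O(1)$, the claim follows from \eqref{eq:costid} and \eqref{eq:stagger}.

(c) Every arm is pulled infinitely often, and $|\bar X_{i,n}-\mu_i|=o(n^{-1/4})$ on a regular path. Hence $\hat S_t=S$ for all large $t$, also when some means equal $\mu_K$. From then on, the argument for (b) applies to the arms of $S$, with $|S|$ and $\lambda_{|S|}$ in place of $m$ and $\lambda$.

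An arm with $\mu_i<\mu_K$ is perturbed finitely often and contributes $O(1)$ to the cost. A pull of it in a late round $t$ requires $\gamma\sqrt{\log t/N_i(t-1)}\ge(\mu_K-\mu_i)/2$. So it has $N_i(t)=O(\log t)$.
\end{proof}

\section{Best-arm identification using UCB}

For a threshold $\alpha>1$, the learner stops at
\begin{equation}\label{eq:stop}
\tau_\alpha:=\inf\Big\{t\ge K:\ N_i(t)\ge\alpha\sum_{j\ne i}N_j(t)\text{ for some }i\Big\}
\end{equation}
and returns that arm, which is unique. In [2] the threshold is written as $((2+\beta)/\beta)^2$ with $\beta>0$. As in the sample complexity calculation of [2], we keep the selection rule of Section 2 for every value of $\alpha$.

\subsection{Validating the stopping condition under attack}

The next lemma turns bounds on pull counts into statements about the returned arm. In particular, it checks that a non-target arm does not meet \eqref{eq:stop} first.

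\begin{lemma}\label{lem:stop}
(i) Always $\tau_\alpha\ge T_\star:=m+\lceil\alpha m\rceil$. If an integer $t\ge K$ satisfies $t\ge(1+\alpha)Q(t)$, then $\tau_\alpha\le t$.

(ii) On an infinite run with $Q(t)=o(t)$, arm $K$ is returned for all large $\alpha$. If arm $K$ is returned for all large $\alpha$, then $\liminf_tQ(t)/t=0$.

(iii) Under the staggered attack and on $E$, no arm $i<K$ is returned for any $\alpha>1$ with $\alpha m>2$.
\end{lemma}

\begin{proof}
(i) The arms that are not returned have at least $m$ pulls together, so the returned arm has at least $\lceil\alpha m\rceil$. The inequality $t\ge(1+\alpha)Q(t)$ is the stopping condition for arm $K$.

(ii) If $Q(t)=o(t)$, the ratio $N_i(t)/(t-N_i(t))$, $t\ge K$, is bounded for $i<K$ and tends to infinity for $i=K$. For the second claim, use $Q(\tau_\alpha)/\tau_\alpha\le1/(1+\alpha)$ and $\tau_\alpha\to\infty$.

(iii) Suppose $I_t=i<K$ and $N_i(t-1)\ge2$. The previous pull of arm $i$ came after round $K$, so \eqref{eq:attack} and \eqref{eq:stable} give $\hat\mu_i(t-1)<\hat\mu_K(t-1)$. Since $U_i(t)\ge U_K(t)$, we get $N_i(t-1)<N_K(t-1)$. Thus $N_i(t)\le\max\{2,N_K(t)\}$ for all $t$. If arm $i$ were returned, it would have both $N_i\ge\alpha m>2$ and $N_i\ge\alpha N_K>N_K$.
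\end{proof}

The condition $\alpha m>2$ is automatic for $K\ge3$.

\section{Sample complexity for target arm selection}

\subsection{Unknown stopping threshold}

We begin with a finite-time guarantee that holds for all thresholds at once.

\begin{corollary}
Use the staggered attack with $\lambda=1$, and write $B=(1+\alpha)m$. With probability at least $1-\delta$, for every $\alpha>1$ with $\alpha m>2$, the learner returns arm $K$, and
\[
\tau_\alpha\le\lceil B(3+u(B))\rceil,\qquad
C(\tau_\alpha)\le e\gamma m\sqrt{(4+u(B))\log B}+(4+u(B))\sum_{i<K}(\Delta_i+4v).
\]
\end{corollary}

\begin{proof}
We have $B>\max\{3,K\}$ and $0\le u(B)\le\log\log_2B\le B-2$. So $t=\lceil B(3+u(B))\rceil$ satisfies $t\le2B^2\le B^e$, which gives $u(t)\le1+u(B)$. On $E$, Theorem~\ref{thm:attack}(a) gives $(1+\alpha)Q(t)\le t$. Now apply Lemma~\ref{lem:stop}, and then the cost bound with $H_m(1)\le m\sqrt e$.
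\end{proof}

For fixed $\alpha$, this gives $O(K)$ rounds at cost $O(\sum_i\Delta_i+\sigma K\sqrt{\log(K/\delta)})$. The margin in [2] leads to a cost bound of order at least $\sigma K^{3/2}$.

We now turn to optimality. An \emph{anytime attack} is one that does not depend on $\alpha$. It generates a single infinite run, on which all $\tau_\alpha$ are defined. It \emph{succeeds} on a sample path if arm $K$ is returned for all large $\alpha$. In that case, define its normalized sample complexity and cost by
\[
\mathsf T:=\limsup_{\alpha\to\infty}\frac{\tau_\alpha}{\alpha\log\log\alpha},\qquad
\mathsf C:=\limsup_{\alpha\to\infty}\frac{C(\tau_\alpha)}{\Lambda(\alpha)}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Fix any instance. The following statements hold on every regular path, and hence almost surely.

(a) Every anytime attack that succeeds, and in particular every one with $N_K(t)=t-o(t)$, satisfies
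\[
\mathsf C\ \ge\ \limsup_{t\to\infty}\frac{C(t)}{\sqrt{\log t\,\log\log t}}\ \ge\ 3\sigma\kappa_{|S|}.
\]
The selective attack succeeds and attains equality in both places.

(b) Let $\rho>0$ and $\lambda(\rho):=\max\{m/\rho,\lambda_m\}$. Every anytime attack that succeeds with $\mathsf T\le\rho$ satisfies
\[
\mathsf C\ge3\sigma H_m(\lambda(\rho)).
\]
The staggered attack with $\lambda=\lambda(\rho)$ succeeds, has $\mathsf T\le\rho$, and attains equality.
\end{theorem}

The lower bounds are statements about arbitrary sequences $(a_t)$. They therefore cover attackers that randomize, perturb the target, use both signs, or know the future. Letting $\rho\to0$ in (b) shows that sample complexity $o(\alpha\log\log\alpha)$ forces $\mathsf C=\infty$.

The theorem follows from two lemmas. Let $\nu_i(t):=\min\{t'>t:I_{t'}=i\}$ be the next pull of arm $i$. For a set $J$ of arms that are pulled infinitely often, define
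\[
F_J(t):=\sum_{i\in J}\sqrt{N_i(t)\log\nu_i(t)}.
\]
This function is nondecreasing and depends only on the sequence of pulls. The first lemma bounds the cost from below by $F_J$. The second bounds $F_J$ from below for any sequence of pulls.

\begin{lemma}\label{lem:reduce}
On a regular path, consider any run with $C(t)=O(\Lambda(t))$ and $\liminf_tQ(t)/t=0$.

(i) We have $Q(t)=o(t)$, and $N_i(t)=O(\log\log t)$ for every $i\in S$.

(ii) Let $J$ be a set of non-target arms, each with $N_i(t)=O(\log\log t)$. Then every arm of $J$ is pulled infinitely often, and $\limsup_tC(t)/\Lambda(t)\ge\gamma\limsup_tF_J(t)/\Lambda(t)$.
\end{lemma}

\begin{proof}
Write $n_i=N_i(t-1)$. By regularity, $\varepsilon_t:=\sigma(g(t)+\max_jZ_j)/\sqrt{\log t}$ tends to $0$. For every arm,
\begin{equation}\label{eq:index}
\Big|U_i(t)-\mu_i-\gamma\sqrt{\frac{\log t}{n_i}}\Big|\le\varepsilon_t\sqrt{\frac{\log t}{n_i}}+\frac{C_i(t-1)}{n_i}.
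\end{equation}
When $n_i\ge t/(4K)$, the right side is $o(\sqrt{\log t/n_i})$.

\emph{Step 1: arms worse than the target.} Let $P(t)$ be the total number of pulls of arms with mean below $\mu_K$. Suppose $t$ is large and $P(t-1)\le(t-1)/2$. Then some arm $j$ with $\mu_j\ge\mu_K$ has $n_j\ge t/(4K)$, so $U_j(t)\ge\mu_K$ by \eqref{eq:index}. If $I_t=i$ and $\mu_i<\mu_K$, it follows that
\[
\mu_K-\mu_i\le2\gamma\sqrt{\log t/n_i}+C(t)/n_i.
\]
Since $C(t)=O(\log t)$, this gives $N_i(t)\le c\log t$ for a constant $c$ independent of $t$.

Choose $t_0$ with $P(t_0)\le t_0/4$, so large that for all $t\ge t_0$ the preceding argument applies and $Kc\log t\le t/4$. This is possible because $\liminf Q(t)/t=0$. By induction on $t\ge t_0$, each arm with $\mu_i<\mu_K$ has $N_i(t)\le\max\{N_i(t_0),c\log t\}$, and $P(t)\le t_0/4+Kc\log t\le t/2$. In particular $P(t)=O(\log t)$.

\emph{Step 2: proof of (i).} Call a round $t$ \emph{good} if $I_t=K$ and $Q(t-1)\le(t-1)/3$. In a good round, every $i<K$ has $n_i/n_K\le1/2$ and $U_i(t)\le U_K(t)$. Multiplying the last inequality by $n_i$ and using \eqref{eq:index} gives
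\begin{equation}\label{eq:good}
C_i(t-1)\ge n_i(\mu_i-\mu_K)+\Big(\gamma-\gamma\sqrt{n_i/n_K}-o(1)\Big)\sqrt{n_i\log t}.
\end{equation}
For $i\in S$ the first term is nonnegative, so $n_i=O(\log\log t)$ in good rounds. With Step 1, this gives $Q(t)=O(\log t)$ in good rounds.

Fix $\theta\in(0,1/4]$. Suppose $t\ge4$ and $Q(t)/t\le\theta<Q(t-1)/(t-1)$. Then $I_t=K$, the round is good, and $Q(t)>\theta(t-1)$. This is impossible for large $t$. So $Q(t)/t$ crosses $\theta$ from above only finitely often. Since its limit inferior is $0$, it is eventually at most $\theta$. Hence $Q(t)=o(t)$.

It follows that all late pulls of the target are good, and that $[t,2t]$ contains such a pull for every large $t$. Since $N_i$ is nondecreasing, the bound $N_i(t)=O(\log\log t)$ for $i\in S$ extends to all rounds.

\emph{Step 3: proof of (ii).} Let $i\in J$. Along the rounds with $I_t=K$, we have $n_i/n_K\to0$ and $n_i=o(\sqrt{n_i\log t})$. So \eqref{eq:good} becomes
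\begin{equation}\label{eq:pay}
C_i(t)\ge(\gamma-o(1))\sqrt{N_i(t)\log t}.
\end{equation}
Thus $C_i$ is unbounded, and arm $i$ is pulled infinitely often.

Let $I_t=K$, and let $t'\ge t$ be the last pull of the target before $\nu_i(t)$. By (i), $t'\ge\nu_i(t)/2$ when $t$ is large. Neither $C_i$ nor $N_i$ changes between $t$ and $t'$. Applying \eqref{eq:pay} at $t'$ gives $C_i(t)\ge(\gamma-o(1))\sqrt{N_i(t)\log\nu_i(t)}$. Summing over $J$, we get $C(t)\ge(\gamma-o(1))F_J(t)$ along the pulls of the target. By monotonicity, $C(2t)\ge(\gamma-o(1))F_J(t)$ along all rounds. Finally, $\Lambda(2t)\sim\Lambda(t)$.
\end{proof}

\begin{lemma}\label{lem:schedule}
Consider any sequence of pulls, and a set $J$ of $q\ge1$ arms that are each pulled infinitely often. If $\sum_{i\in J}N_i(t)\le(q/\lambda+o(1))\log\log t$ for some $\lambda>0$, then
\[
\limsup_{t\to\infty}\frac{F_J(t)}{\Lambda(t)}\ge H_q(\max\{\lambda,\lambda_q\}).
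\]
\end{lemma}

\begin{proof}
Write $F=F_J$. We may assume that the limit superior is finite. Let $M$ be any larger number. Choose $t_0\ge3$ such that all arms of $J$ have been pulled by round $t_0$, and $F(t)\le M\Lambda(t)$ for $t\ge t_0$. Let $t_1<t_2<\cdots$ be the rounds after $t_0$ in which an arm of $J$ is pulled. With $i=I_{t_k}$, put
\[
s_k:=\log\log t_k,\qquad n_k:=N_i(t_k),\qquad \ell_k:=\log\log\nu_i(t_k)-s_k,\qquad z_k:=s_k/n_k.
\]
All four numbers are positive. On the $\log\log$ scale, $\ell_k$ is the next idle period of the arm and $z_k$ is its elapsed time per pull.

\emph{Step 1: each pull multiplies $F$ by a definite factor.} The function $F$ is constant on $[t_{k-1},t_k)$, and only one summand changes at $t_k$. Hence
\[
F(t_k)-F(t_{k-1})=\sqrt{n_k}\,e^{(s_k+\ell_k)/2}-\sqrt{n_k-1}\,e^{s_k/2}\ge\sqrt{n_k}\,e^{s_k/2}(e^{\ell_k/2}-1).
\]
Dividing by $F(t_k)\le M\sqrt{s_k}\,e^{s_k/2}$ gives
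\[
y_k:=\frac{e^{\ell_k/2}-1}{M\sqrt{z_k}}\le1-\frac{F(t_{k-1})}{F(t_k)}<1.
\]
Put $\psi_k:=-\log(1-y_k)$. By telescoping, as $p\to\infty$,
\begin{equation}\label{eq:psi}
\sum_{k\le p}\psi_k\le\log\frac{F(t_p)}{F(t_0)}\le\Big(\frac12+o(1)\Big)s_p.
\end{equation}

\emph{Step 2: four weighted sums.} Put $V:=\log s_p$. Suppose $c_k\ge0$ and $A(s):=\sum_{k:s_k\le s}c_k\le(a+o(1))s$. Partial summation gives
\[
\sum_{k\le p}\frac{c_k}{s_k}=\frac{A(s_p)}{s_p}+\int_{s_1}^{s_p}\frac{A(s)}{s^2}\,ds\le(a+o(1))V.
\]
Apply this to $c_k=\psi_k$ using \eqref{eq:psi}, and to $c_k=1$ using the hypothesis. This gives the first two of the bounds
\begin{equation}\label{eq:sums}
\sum_{k\le p}\frac{\psi_k}{s_k}\le\Big(\frac12+o(1)\Big)V,\qquad
\sum_{k\le p}\frac1{s_k}\le\Big(\frac q\lambda+o(1)\Big)V,\qquad
\sum_{k\le p}\frac1{n_k}\le(q+o(1))V.
\end{equation}
The third holds because its left side is at most $\sum_{i\in J}(1+\log N_i(t_p))$, and $N_i(t_p)=O(s_p)$.

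Next, $\ell_k/s_k\ge\log(s_k+\ell_k)-\log s_k$. These differences telescope along the pulls of each arm, so
\begin{equation}\label{eq:W}
W:=\sum_{k\le p}\frac{\ell_k}{s_k}\ge\sum_{i\in J}\log\frac{\log\log\nu_i(t_p)}{\log\log\nu_i(t_0)}\ge qV-O(1).
\end{equation}

\emph{Step 3: geometric means.} The weights $w_k:=\ell_k/(s_kW)$, $k\le p$, sum to one. Let $\bar\ell:=\prod_k\ell_k^{w_k}$ and $\bar z:=\prod_kz_k^{w_k}$. Fix $\varepsilon>0$ and take $p$ large. The weighted AM--GM inequality, with \eqref{eq:sums} and \eqref{eq:W}, gives
\begin{equation}\label{eq:means}
\frac1{\bar\ell}\le\sum_k\frac{w_k}{\ell_k}=\frac1W\sum_k\frac1{s_k}\le\frac{1+\varepsilon}\lambda,\qquad
\frac{\bar z}{\bar\ell}\le\sum_k\frac{w_kz_k}{\ell_k}=\frac1W\sum_k\frac1{n_k}\le1+\varepsilon.
\end{equation}
Consider
\[
f(\ell,z):=\frac1\ell\sum_{r\ge1}\frac1r\Big(\frac{e^{\ell/2}-1}{M\sqrt z}\Big)^r\in(0,\infty].
\]
We have $f(\ell_k,z_k)=\psi_k/\ell_k$. Expanding $e^{\ell/2}-1$ writes $f$ as a series of monomials $\ell^az^b$ with real exponents and nonnegative coefficients. Applying AM--GM to each monomial gives
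\[
f(\bar\ell,\bar z)\le\sum_kw_kf(\ell_k,z_k)=\frac1W\sum_k\frac{\psi_k}{s_k}\le\frac{1+\varepsilon}{2q}.
\]
So the logarithmic series converges at $(\bar\ell,\bar z)$. Summing it and using the concavity of $1-e^{-x}$, we get
\[
\frac{e^{\bar\ell/2}-1}{M\sqrt{\bar z}}\le1-e^{-(1+\varepsilon)\bar\ell/(2q)}\le(1+\varepsilon)\big(1-e^{-\bar\ell/(2q)}\big).
\]
By \eqref{eq:H} and \eqref{eq:means},
\[
(1+\varepsilon)^{3/2}M\ge H_q(\bar\ell)\ge H_q\big(\max\{\lambda/(1+\varepsilon),\lambda_q\}\big).
\]
Let $\varepsilon\to0$, and then let $M$ decrease to the limit superior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Take $\alpha=t$. Since $\tau_t>t$, we have $C(\tau_t)\ge C(t)$, and so $\mathsf C\ge\limsup_tC(t)/\Lambda(t)$. We may assume that the right side is finite. By Lemma~\ref{lem:stop}(ii), success implies $\liminf Q(t)/t=0$. Hence Lemma~\ref{lem:reduce} applies.

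For (a), the case $S=\emptyset$ is trivial. Otherwise take $J=S$. By Lemma~\ref{lem:reduce}, the hypotheses of Lemma~\ref{lem:schedule} hold for some $\lambda>0$. The two lemmas give $\limsup C(t)/\Lambda(t)\ge\gamma\kappa_{|S|}$.

For (b), the stopping condition with $\alpha=t$ gives
\[
Q(t)\le Q(\tau_t)\le\frac{\tau_t}{1+t}\le(\rho+o(1))\log\log t.
\]
Apply Lemma~\ref{lem:reduce}(ii) and Lemma~\ref{lem:schedule} with $J=\{1,\dots,m\}$ and $\lambda=m/\rho$.

\emph{Upper bounds.} Both attacks succeed, by Theorem~\ref{thm:attack} and Lemma~\ref{lem:stop}(ii). Lemma~\ref{lem:stop}(i) and the bounds on $Q(t)$ give $\tau_\alpha=O(\alpha\log\alpha)$ for the selective attack, and $\tau_\alpha\le(m/\lambda+o(1))\alpha\log\log\alpha$ for the staggered attack. In both cases $\Lambda(\tau_\alpha)\sim\Lambda(\alpha)$. The cost bounds in Theorem~\ref{thm:attack}(b) and (c) now match the lower bounds.
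\end{proof}

\subsection{Known stopping threshold}

If $\alpha$ is known, one payment per arm is enough. Recall that $T_\star=m+\lceil\alpha m\rceil$. Put $L:=\gamma\sqrt{\log T_\star}$ and $R:=\max_i\mu_i-\min_i\mu_i$.

The attack has a parameter $h>0$. In round $1$ the attacker sets $b:=X_{1,1}-3h$. In each round $i<K$ it reports $\min\{X_{i,1},b-L\}$. When the target is pulled, it raises the reward by the least nonnegative amount that ensures $\hat\mu_K(t)\ge b$.

\begin{theorem}\label{thm:known}
(a) On every instance and every sample path, this attack makes the learner return arm $K$ at round $T_\star$. No attack makes it stop earlier. If $h\ge R$, then $C(T_\star)\le m(L+6h)$ with probability at least $1-4\sigma^2/h^2$.

(b) Let $\alpha m\to\infty$ with $R/\sigma$ bounded. With $h=\sigma(\log T_\star)^{1/4}$, the attack costs at most $(1+o(1))mL$ with probability $1-o(1)$. Conversely, on an event of probability $1-o(1)$, every attack that makes the learner return arm $K$ at round $T_\star$ costs at least $(1-o(1))mL$. If $\mu_K=\min_i\mu_i$, this lower bound holds whatever the round at which arm $K$ is returned.
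\end{theorem}

\begin{proof}
(a) For $K<t\le T_\star$, an arm $i<K$ that has been pulled once has $U_i(t)\le b<U_K(t)$. By induction the target is pulled in all these rounds. Lemma~\ref{lem:stop}(i) gives both claims about the stopping time.

For the cost, consider the events
\[
|X_{1,1}-\mu_1|<h,\qquad |\bar X_{K,n}-\mu_K|<h\ \text{ for all }n,\qquad \frac1m\sum_{i<K}|X_{i,1}-\mu_i|<h.
\]
Use Lemma~\ref{lem:conc}(i) for the first two and a second moment bound for the third. The probability that one of them fails is at most $4e^{-h^2/(2\sigma^2)}+\sigma^2/h^2\le4\sigma^2/h^2$. Suppose all three hold and $h\ge R$. Then $b<\mu_1-2h\le\mu_K-h$, so the target is never perturbed. Also $\mu_i-b<5h$, so arm $i<K$ costs at most $L+5h+|X_{i,1}-\mu_i|$. Summing proves the bound.

(b) The upper bound follows from (a). For the lower bound, suppose arm $K$ is returned at round $\tau$. Since $\tau\ge T_\star>K$ and the learner did not stop earlier, $I_\tau=K$. Put $n_i=N_i(\tau-1)$, $Q=\sum_{i<K}n_i$ and $x=\gamma\sqrt{\log\tau}\ge L$. From $n_K+1\ge\alpha Q>Q$ we get $n_K\ge Q$ and $n_K\ge\alpha Q/2$.

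If $\tau=T_\star$, then $n_i=1$ for all $i<K$. Thus in both cases of the statement, $\sqrt{n_i}(\mu_i-\mu_K)\ge-R$. Multiplying $U_i(\tau)\le U_K(\tau)$ by $\sqrt{n_i}$ gives
\[
\frac{C_i(\tau)}{\sqrt{n_i}}+\frac{\sqrt{n_i}}{n_K}C_K(\tau)\ge x-R-\sigma(g(\tau)+Z_i)-\sqrt{\frac{n_i}{n_K}}\big(x+\sigma g(\tau)+\sigma Z_K\big).
\]
Sum over $i<K$. The left side is at most $C(\tau)$, because $\sum_{i<K}\sqrt{n_i}\le Q\le n_K$. By Cauchy--Schwarz, $\sum_{i<K}\sqrt{n_i/n_K}\le m\eta$, where $\eta:=\sqrt{2/(\alpha m)}\to0$. With $\bar Z:=m^{-1}\sum_{i<K}Z_i$, we obtain
\[
\frac{C(\tau)}m\ge(1-\eta)x-(1+\eta)\sigma g(\tau)-R-\sigma(\bar Z+\eta Z_K).
\]
By Lemma~\ref{lem:conc}(ii) and Markov's inequality, $\bar Z+Z_K\le(\log T_\star)^{1/4}$ with probability $1-o(1)$. Moreover, $\sup_{t\ge T_\star}g(t)/\sqrt{\log t}\to0$. On this event the right side is at least $(1-o(1))x\ge(1-o(1))L$.
\end{proof}

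\section{Related work}

The selection rule is an instance of $(\alpha,\psi)$-UCB [4]. Stopping by pull counts comes from lil'UCB [6]; see also [5]. The question of how soon an attacked learner meets this stopping rule was posed by Pendyala [2].

The attack model is due to Jun et al.\ [1], as is the device of pushing an arm below a lower confidence bound for the target. They also observed that a known horizon $T$ permits cost $\widehat O(K\sigma\sqrt{\log T})$. The contribution of Theorem~\ref{thm:known} is therefore the exact stopping time and the sharp constant, and not this order of growth.

The closest work is that of Zuo [3]. We take two ideas from it: margins that grow geometrically, so that each arm is pulled $O(\log\log t)$ times, and lower bounds obtained by comparing indices at a pull of the target. Informally, his attack behaves like ours with $\lambda=2$ and no staggering. A finer analysis of it should thus already give the order $\Lambda(t)$, with the suboptimal constant $\gamma e/\sqrt2$ per arm. To our knowledge, no lower bound above $\sqrt{\log t}$ was known in this model. The lower bound of order $\Lambda(t)$, the optimal constants with attacks attaining them, and the trade-off in Theorem~\ref{thm:main}(b) are new.

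Cyclic schedules with geometric growth are classical in searching on rays [7] and in scheduling contract algorithms [8], and our deadlines follow that pattern. Here the price of a period also depends on how many periods the arm has already used. Lemma~\ref{lem:schedule} handles this dependence.

Other attack models lead to other rates. Liu and Shroff [9] attack learners whose algorithm is unknown. When the post-attack rewards must stay bounded, Rangi et al.\ [10] show that attacking UCB requires $\Omega(\log T)$ contamination. Zeng et al.\ [11] find the optimal number of bounded fake samples to inject before learning begins. Our upper bounds, like those of [1][2][3], use unbounded perturbations.

\section{Conclusion}

An attacker who knows the threshold $\alpha$ can make UCB return the target after $K-1+\lceil\alpha(K-1)\rceil$ rounds, which is the minimum. An attacker who does not know it must pay an extra factor of order $\sqrt{\log\log\alpha}$ whenever the target is suboptimal. We found the optimal leading constant for every instance, both without a constraint on the sample complexity and under each constraint of order $\alpha\log\log\alpha$. This closes the gap left in [3] for anytime attacks on UCB. The constants in Theorem~\ref{thm:main} concern guarantees that hold along a whole run. We have not determined the best constant for the expected cost of a randomized anytime attack at a single threshold.

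\section{References}
\small

\noindent[1] K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018. arXiv:1810.12188.

\smallskip\noindent[2] V. Pendyala. Sample complexity of an adversarial attack on UCB-based best-arm identification policy. arXiv preprint, September 2022.

\smallskip\noindent[3] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024. arXiv:2008.09312.

\smallskip\noindent[4] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning 5(1), 2012.

\smallskip\noindent[5] K. Jamieson and R. Nowak. Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting. CISS, 2014.

\smallskip\noindent[6] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.

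\smallskip\noindent[7] R. Baeza-Yates, J. Culberson and G. Rawlins. Searching in the plane. Information and Computation 106(2), 1993.

\smallskip\noindent[8] S. Zilberstein, F. Charpillet and P. Chassaing. Optimal sequencing of contract algorithms. Annals of Mathematics and Artificial Intelligence 39, 2003.

\smallskip\noindent[9] F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019. arXiv:1905.06494.

\smallskip\noindent[10] A. Rangi, L. Tran-Thanh, H. Xu and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.

\smallskip\noindent[11] Q. Zeng, M. Poon, X. Dai, Q. Zhang and J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

\end{document}
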